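# Robust at the Start, Robust at the End: What Happens in Between?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adversarial risk of a Graph Neural Network can be bounded through its initial weights, its limiting weights and the number $t$ of training epochs. We ask whether the third ingredient is needed: if the weights are small both at initialization and at convergence, how vulnerable can the model become in between? We answer this for linear graph convolutional networks of any depth $T\ge2$, with one output per node, trained by gradient descent on a convex loss. The worst-case risk is $(\log t)^{\Theta(1)}$. From every initialization it is $O((\log t)^{T/(2T+4)})$, independently of the widths, the graph and the conditioning of the loss. Conversely, it can reach $(\log t)^c$ for an absolute constant $c>0$, even when the loss is strongly convex in the outputs. Hence no function of the initial and final spectral norms certifies an early-stopped model. Unbounded intermediate risk also occurs from Gaussian initializations of two-layer networks, with the exponential classification loss, and under the insertion of one edge.

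## 1 Introduction

Graph Neural Networks (GNNs) are a standard tool for node classification [4], and their predictions can be changed by small edits of features or edges. A common way to control this sensitivity is to bound it by the product of the spectral norms of the layers [2, 3]. Ennadir, Lutzeyer, Vazirgiannis and Bergou [1] connected such bounds to training. For a $T$-layer network that starts at $W_0$ and converges to $W_*$, they bound the risk after $t$ epochs, at attack budget $\epsilon$ and up to a graph-dependent factor, by

$$\epsilon\prod_{i=1}^T\Big(2^t\|W_0^{(i)}\|+2^{t+1}\|W_*^{(i)}\|\Big).\tag{1}$$

They remove the growth in $t$ for losses that are strongly convex in the weights, and they recommend small initial weights and early stopping.

Bound (1) uses both ends of the trajectory and still grows with $t$. It therefore allows a model that starts robust and ends robust to be fragile at the epoch where one stops. We ask whether this can happen, and how quickly. For a single layer with a smooth convex loss it cannot, since gradient descent never moves away from a minimizer. We study the next case, deep linear networks with one output per node, where the stacking of layers is the only source of non-convexity. Our contributions are the following.

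- We replace the exponential dependence on $t$ by $(\log t)^{T/(2T+4)}$, for every initialization and every convex loss.
- We prove that a power of $\log t$ is necessary at every depth $T\ge2$, even for losses that are strongly convex in the outputs.
- We extend the unboundedness to Gaussian initialization, to a standard node-wise loss and to structural attacks.

## 2 Related Work

**Robustness through weight norms.** Products of layer norms underlie Parseval networks [3] and their graph analogue [2]. The analysis of [1] combines these products with a step-by-step estimate of weight growth. It covers non-linear activations, which ours does not.

**Norms along training.** For one layer, the iterates are controlled uniformly in time by any predictor of smaller loss; see for instance [6]. In deep linear networks, gradient flow conserves the imbalance between adjacent layers [7, 8], which forces large layers to align [9]. With one output and a balanced or isotropic initialization, the predictor follows a time-warped mirror flow (Azulay et al. [10], Kunin et al. [11]). Vega et al. [12] show for general convex losses that the Bregman divergence to a minimizer decreases along such flows, which gives a bound uniform in time. This is the closest work to our upper bound, and our potential function is modelled on that divergence.

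For arbitrary initializations, boundedness is known for the square loss, with constants that depend on the data [13, 14, 15]. With several outputs, Razin and Cohen [16] show that fitting a matrix completion problem can drive all norms to infinity. Their argument rests on the sign of a determinant and has no counterpart for one output.

**Prescribed gradient curves.** Gradient curves of convex functions are self-contracted [17]. Durand-Cartagena and Lemenant [18] obtain a converse from a convex extension theorem, and we use a quantitative form of their method. To pass from gradient flow to gradient descent we use an idea of Elkabetz and Cohen [20]: only negative curvature amplifies the discretization error.

What is new here is the effect of leaving the mirror-flow setting. An arbitrarily small imbalance destroys every bound that is uniform in time, data and width, but the damage grows only polylogarithmically.

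## 3 Graph Adversarial Robustness

### 3.1 Preliminaries

Consider a graph on $n$ nodes, none isolated, with adjacency matrix $A$, degree matrix $D$ and features $X\in\mathbb R^{n\times d}$. Put $\widehat A=D^{-1/2}AD^{-1/2}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\top$ for transposition.

**Linear GCNs.** A $T$-layer Graph Convolutional Network (GCN) with identity activations [5] and one output per node computes

$$f(A,X)=\widehat A^{\,T}X\beta,\qquad \beta=W^{(1)}\cdots W^{(T)}\in\mathbb R^d.$$

This covers binary node classification and scalar regression. We assume $T\ge2$.

**Problem Setup.** The training loss is a convex, continuously differentiable function of the outputs. Thus $\mathcal L(W)=\ell(\beta)$ with $\ell$ convex. Conversely, if $Z=\widehat A^{\,T}X$ has rank $d$, every convex $\ell$ comes from the output loss $\ell(Z^+f)+\|f-ZZ^+f\|^2$, which is strongly convex whenever $\ell$ is.

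All layers are trained by $W_{j+1}=W_j-\eta\nabla\mathcal L(W_j)$. We call the run *stable* if

$$\mathcal L(W_{j+1})\le\mathcal L(W_j)-\tfrac\eta2\|\nabla\mathcal L(W_j)\|_F^2\quad\text{for all }j.\tag{2}$$

This follows from the assumption of [1] that $\mathcal L$ is $L$-smooth and $\eta\le1/L$, and smoothness is only needed on a convex set containing the iterates. We denote the model and the predictor at epoch $t$ by $f_t$ and $\beta_t$. Constants $C_T$ depend only on $T$.

### 3.2 Adversarial Risk

We use the risk of [1] for feature attacks on a fixed graph with labelled nodes:

$$\mathcal R_\epsilon[f]=\sup_{\|\tilde X-X\|\le\epsilon}\|f(A,\tilde X)-f(A,X)\|.$$

**Definition 1** (after [1]). The model $f$ is $(\epsilon,\gamma)$-robust if $\mathcal R_\epsilon[f]\le\gamma$.

The matrix $\widehat A$ has norm one and fixes a unit vector $v$. The perturbation $\epsilon v\beta^\top/\|\beta\|$ therefore shows that

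$$\mathcal R_\epsilon[f]=\epsilon\|\beta\|.\tag{3}$$

In particular, our lower bounds concern the risk itself, and not only a certificate for it.

## 4 On the Effect of Training Epochs

We first bound the risk at epoch $t$ through any predictor that fits the data at least as well as the current one.

**Theorem 2.** *Consider a stable run with $\|W_0^{(i)}\|\le\sigma$ for all $i$, where $\sigma>0$. Let $\bar\beta$ satisfy $\ell(\bar\beta)\le\ell(\beta_t)$, and put*

$$R=\|\bar\beta\|,\qquad \mu=\sigma^2+2\eta\big(\ell(\beta_0)-\ell(\bar\beta)\big).$$

*Then $f_t$ is $(\epsilon,\gamma)$-robust with*

$$\gamma=C_T\,\epsilon\Big[R+\mu^{T/2}+\big(\mu^2R^2\log(1+t)\big)^{\frac{T}{2T+4}}\Big].$$

The proof is in Appendix A. If the run converges to $W_*$, one may take its limiting predictor for $\bar\beta$, so that $R\le\prod_i\|W_*^{(i)}\|$. For two layers and a small learning rate, the bound has order $\epsilon[R+\sigma^2+\sigma\sqrt R\,(\log t)^{1/4}]$. The epochs enter only through the product $\mu^2\log(1+t)$. Thus, for small learning rates, halving the initialization scale compensates for raising the number of epochs to the sixteenth power.

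The logarithm is absent for one layer and for balanced gradient flow, so it might look like an artifact of the proof. Our main result shows that it is not.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $T\ge2$, $\sigma>0$ and $t\ge t_0(T)$, there are layer dimensions at most $\log t$, an initialization, a strongly convex $\ell$ with Lipschitz gradient, and a learning rate $\eta$ such that:*

1. *The iterates stay in a convex set on which $\mathcal L$ is $L$-smooth with $\eta\le1/L$. They converge to a global minimizer $W_*$, and $\eta(\mathcal L(W_0)-\mathcal L(W_*))\le\sigma^2$.*
2. *$\|W_0^{(i)}\|\le\sigma$ and $\|W_*^{(i)}\|\le\sigma$ for all $i$.*
3. *$\mathcal R_\epsilon[f_t]\ge\epsilon\,\sigma^T(\log t)^c$.*

The proof is in Appendix B. To combine the two theorems, let $\gamma_T(t)$ be the supremum of $\mathcal R_\epsilon[f_t]/\epsilon$ over stable convergent runs in which $\|W_0^{(i)}\|$, $\|W_*^{(i)}\|$ and $\eta(\mathcal L(W_0)-\mathcal L(W_*))$ are at most one. For large $t$,

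$$(\log t)^c\ \le\ \gamma_T(t)\ \le\ C_T(\log t)^{T/(2T+4)}.$$

Every certificate of the type (1) must therefore grow with $t$. In particular, the time-uniform bound of [1, Lemma 7] does not extend from strong convexity in the weights to strong convexity in the outputs. Only the latter is possible here, since $\mathcal L$ is constant on the subspace $W^{(T)}=0$.

In the construction, the predictor has a large part that rotates through new features, and a tiny part that cycles through finitely many positions. The rotation drags the column space of the first layer along with it. The cycle is chosen so that this motion cancels in two directions and accumulates in $k$ others. Each of those directions then adds a constant to the squared norm of every layer, although the minimizer is close to zero.

The next result shows that the initialization need not be chosen adversarially.

**Corollary 4.** *Let $T=2$ and $W_0^{(1)}\in\mathbb R^{d\times m}$, with $d\ge2m$ and $m$ large. Suppose that $0<\sqrt2\,\|W_0^{(2)}\|\le\sigma_{\min}(W_0^{(1)})$. Then some smooth convex loss admits a stable convergent run from $W_0$ with*

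$$\|W_*^{(i)}\|\le C\|W_0^{(i)}\|,\qquad \max_t\mathcal R_\epsilon[f_t]\ge\epsilon\,m^{c}\|W_0^{(2)}\|^2,$$

*where $c,C>0$ are absolute. If $d=9m$ and all initial entries are independent centred Gaussians with a common variance, then with probability $1-e^{-\Omega(m)}$ the hypothesis holds and $\|W_0^{(1)}\|\le5\|W_0^{(2)}\|$.*

The proof is in Appendix C. The loss is chosen after the initialization, as it could be by a data poisoner who knows the random seed. The effect also appears with an ordinary sum of node-wise losses.

**Corollary 5.** *Let $T\ge2$ and $\sigma,\gamma>0$. There are a graph with features and labels $y_u\in\{\pm1\}$, and a stable convergent run on the loss $\sum_u e^{-y_uf_u}$, such that $\|W_0^{(i)}\|,\|W_*^{(i)}\|\le\sigma$ for all $i$, while $\mathcal R_\epsilon[f_t]\ge\gamma\epsilon$ at some epoch.*

The proof is in Appendix D.

## 5 Generalization to Other Models

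The proofs concern only $\beta$. They therefore apply to any model $f=\mathcal P(A)X\beta$, whose feature risk equals $\epsilon\|\mathcal P(A)\|\|\beta\|$. This includes fully connected linear networks, with $\mathcal P=I$, and Graph Isomorphism Networks with linear updates, with $\mathcal P=(A+I)^T$. Theorems 2 and 3 hold with the extra factor $\|\mathcal P(A)\|$, the latter whenever $\mathcal P(A)X$ has rank $d$. Structural attacks obey the same law.

**Corollary 6.** *A structural attack that moves $\widehat A$ by at most $\epsilon$ in spectral norm moves the output of $f_t$ by at most $T\|X\|\gamma$, with $\gamma$ as in Theorem 2. Conversely, the run of Theorem 3 can be realized on a graph where inserting one edge moves the output at epoch $t$ by at least $(\sigma/2)^T(\log t)^c$, while no structural attack moves the initial or final output by more than $3\sigma^T$.*

The proof is in Appendix E.

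## 6 Conclusion & Limitations

For linear GCNs with one output, small weights at both ends of training do not guarantee robustness in between, and the worst-case deterioration is polylogarithmic in the number of epochs.

Our two exponents do not match, and the exact one remains open. The lower bounds are worst-case constructions. They rule out certificates, but they do not predict behaviour on benchmarks, and we report no experiments. Corollary 5 gives no rate, and we do not know whether it holds for the logistic loss. The upper bound does not cover non-linear activations or several outputs per node.

---

# Supplementary Material

Constants in $O(\cdot)$ depend only on $T$. We use the notation

$$a=\|W^{(T)}\|,\quad g=-\nabla\ell(\beta),\quad P_i=W^{(1)}\cdots W^{(i)},\quad h_i=W^{(i+1)}\cdots W^{(T)},$$

with $P_0=I$ and $h_T=1$. The negative gradient $F=-\nabla\mathcal L$ has blocks $F^{(i)}=P_{i-1}^\top g\,h_i^\top$. In the direction $F$, the derivative of $a^2/2$ is $\langle g,\beta\rangle$ and the derivative of $\beta$ is $Kg$, where

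$$K=\sum_{i=1}^T\|h_i\|^2P_{i-1}P_{i-1}^\top.$$

The imbalances are $D_i=W^{(i)\top}W^{(i)}-W^{(i+1)}W^{(i+1)\top}$. Since $W^{(i)\top}F^{(i)}=F^{(i+1)}W^{(i+1)\top}$, gradient flow conserves them, and one gradient step changes each by at most $\eta^2\|F\|_F^2$ in norm. By (2), up to epoch $t$ of a stable run,

$$\|D_i-D_i(0)\|\le\sum_{j<t}\|W_{j+1}-W_j\|_F^2\le2\eta\big(\ell(\beta_0)-\ell(\beta_t)\big).\tag{4}$$

## A Proof of Theorem 2

**Lemma 7.** *Suppose that $\|D_i\|\le\mu$ for all $i$. If $a^2\ge\mu>0$, then $\|h_i\|^2=a^{2(T-i)}(1+O(\mu/a^2))$ for $0\le i\le T$, and*

$$K=a^{2T-2}I+(T-1)a^{-2}\beta\beta^\top+O(\mu a^{2T-4}).$$

*For every value of $a$, we have $\|W^{(i)}\|^2\le a^2+T\mu$ and $\|W^{(i)}\|\le C_T(\sqrt\mu+\|\beta\|^{1/T})$.*

*Proof.* The bound $a^2+T\mu$ follows from $\|W^{(i)}\|^2\le\|W^{(i+1)}\|^2+\mu$.

For the first two claims, rescale so that $a=1$ and $\mu\le1$. We show by downward induction that

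$$W^{(i)}W^{(i)\top}=h_{i-1}h_{i-1}^\top+O(\mu),\qquad \|h_{i-1}\|^2=1+O(\mu).$$

This is exact for $i=T$. If it holds for $i+1$, then $W^{(i)\top}W^{(i)}=h_ih_i^\top+O(\mu)$, which gives $\|h_{i-1}\|^2=1+O(\mu)$. The symmetric matrix

$$W^{(i)}W^{(i)\top}-h_{i-1}h_{i-1}^\top=W^{(i)}(I-h_ih_i^\top)W^{(i)\top}$$

has the same non-zero eigenvalues as $(I-h_ih_i^\top)W^{(i)\top}W^{(i)}=O(\mu)$. This closes the induction.

It follows that $P_iP_i^\top=\beta\beta^\top+O(\mu)$ for $i\ge1$, which gives the formula for $K$. Finally $h_0=\beta$, so either $a^2\le C_T\mu$ or $\|\beta\|\ge a^T/2$. This proves the last bound. ∎

*Proof of Theorem 2.* Initially $\|D_i\|\le\sigma^2$. By (4), up to epoch $t$ we have $\|D_i\|\le\mu$, and the squared step lengths sum to at most $\mu$.

Let $\bar a=\max_{j\le t}a_j$, so that $\|\beta_t\|\le(\bar a^2+T\mu)^{T/2}$. By (3), it suffices to prove

$$\bar a^{2T+4}\le C_T\,\mu^2R^2\log(1+t)\tag{5}$$

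under the assumption $\bar a\ge C_0(\sqrt\mu+R^{1/T})$, where $C_0$ is large in terms of $T$.

Let $a_{j_1}=\bar a$ with $j_1\le t$, and let $j_0<j_1$ be the last earlier epoch with $a_{j_0}\le\bar a/2$. On the polygonal path from $W_{j_0}$ to $W_{j_1}$ we have $\bar a/4\le a\le\bar a$ and $\|W^{(i)}\|\le2\bar a$. Define

$$V(W)=\frac{a^{T+1}}{T+1}-a^{1-T}\langle\beta,\bar\beta\rangle.$$

On this path the second term is $O(\bar aR)$. The Hessian of $V$, as a bilinear form for the Frobenius norm, is $O(\bar a^{T-1}+R/\bar a)=O(\bar a^{T-1})$. By Lemma 7,

$$\begin{aligned}\langle\nabla V,F\rangle&=a^{T-1}\langle g,\beta\rangle+(T-1)a^{-T-1}\langle g,\beta\rangle\langle\beta,\bar\beta\rangle-a^{1-T}\langle Kg,\bar\beta\rangle\\&=a^{T-1}\langle g,\beta-\bar\beta\rangle+O(\mu R\,a^{T-3}\|g\|).\end{aligned}$$

Put $E_j=\ell(\beta_j)-\ell(\bar\beta)\ge0$. Convexity gives $\langle g_j,\beta_j-\bar\beta\rangle\le-E_j$. Also $\|F\|_F\ge\|g\|\|h_1\|\ge a^{T-1}\|g\|/2$.

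Now sum Taylor's formula for $V$ over $j_0\le j<j_1$. The remainders total $O(\mu\bar a^{T-1})$. For large $C_0$, both this and $O(\bar aR)$ are small compared with $\bar a^{T+1}$. Hence, for some $c_1,C_1>0$ depending only on $T$,

$$c_1\bar a^{T+1}\le\eta\sum_{j_0\le j<j_1}\Big(-c_1\bar a^{T-1}E_j+C_1\mu R\,\bar a^{-2}\|F_j\|_F\Big).$$

Let $\delta=\bar a^2/(2\eta t)$. By the arithmetic–geometric mean inequality,

$$C_1\mu R\,\bar a^{-2}\|F_j\|_F\le c_1\bar a^{T-1}(E_j+\delta)+\frac{C_1^2\mu^2R^2}{4c_1\bar a^{T+3}}\cdot\frac{\|F_j\|_F^2}{E_j+\delta}.$$

The terms $c_1\bar a^{T-1}\delta$ contribute at most $c_1\bar a^{T+1}/2$ in total. By (2),

$$\sum_j\frac{\eta\|F_j\|_F^2}{E_j+\delta}\le2\sum_j\frac{E_j-E_{j+1}}{E_j+\delta}\le2\log\Big(1+\frac{E_0}\delta\Big)\le2\log(1+t),$$

where the last step uses $2\eta E_0\le\mu\le\bar a^2$. This proves (5). ∎

## B Proof of Theorem 3

We first compute which gradients make the network follow a prescribed curve (B.1) and give a criterion for them to come from a convex loss (B.2). We then build a curve that meets the criterion (B.3–B.6) and pass to gradient descent (B.7).

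The construction depends on an integer $k\ge k_0(T)$. The word *poly* denotes a positive quantity bounded by $k^{CT}$, where $C$ is absolute and may change between occurrences. The notation $o(\cdot)$ refers to $k\to\infty$.

### B.1 Steering the network

Let $N_0$ be an orthogonal projector of rank $m$ on $\mathbb R^{2m}$, and let $e_0\in\ker N_0$ be a unit vector. Let the columns of $U$ be an orthonormal basis of $\ker N_0$ starting with $e_0$. With $\Lambda=\operatorname{diag}(\sqrt2,1,\dots,1)$, initialize

$$W^{(1)}=U\Lambda,\qquad W^{(2)}=\dots=W^{(T-1)}=\Lambda,\qquad W^{(T)}=(1,0,\dots,0)^\top.\tag{6}$$

The middle layers are absent when $T=2$. Along the gradient flow $dW/d\xi=F$ we then have $D_{T-1}=I$ and $D_i=0$ for $i<T-1$.

Write $s=\sqrt{1+a^2}$ and $S=W^{(1)}W^{(1)\top}$. For $i\le T-1$, these identities give

$$P_iP_i^\top=S^i,\qquad\|h_i\|=a\,s^{T-1-i},\qquad S\beta=s^2\beta.$$

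The non-zero eigenvalues of $S$ are those of $I+W^{(T)}W^{(T)\top}$, namely $s^2,1,\dots,1$. So $z=\beta/s^{T-1}$ has norm $a$, and $N=I+zz^\top-S$ is the projector onto $\ker S$. Evaluating $K$ on the eigenspaces of $S$ yields

$$K=s^{2T-4}\big(s^2I-N+(T-1)zz^\top\big).$$

Using $s\,ds/d\xi=\langle g,\beta\rangle$ and $dS/d\xi=g\beta^\top+\beta g^\top$, we obtain the closed system

$$\frac{dz}{d\xi}=s^{T-3}(s^2I-N)g,\qquad\frac{dN}{d\xi}=-s^{T-3}\big(Ng\,z^\top+z\,g^\top N\big),\tag{7}$$

with initial value $(e_0,N_0)$.

Conversely, take a continuous, piecewise $C^1$ curve $z(\tau)\ne0$ with $z(0)=e_0$. Primes denote $d/d\tau$. Put $a=\|z\|$, $u=z/a$ and $\beta=s^{T-1}z$. Define orthogonal matrices by

$$Q'=(u'u^\top-uu'^\top)Q,\qquad Q(0)=I,$$

and set $N=QN_0Q^\top$. Then $Qe_0=u$, so

$$Nu=0,\qquad N'=-Nu'u^\top-u\,u'^\top N.\tag{8}$$

We call

$$p=z'+Nu'/a=(I+N/a^2)z'$$

the *force* of the curve. It satisfies $\langle p,z\rangle=aa'$, $Np=s^2Nu'/a$ and $(s^2I-N)p=s^2z'$.

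Suppose that $\nabla\ell$ is Lipschitz and that $-\nabla\ell(\beta(\tau))=\psi(\tau)p(\tau)$ with $\psi$ positive and continuous. Then $(z,N)$ solves (7) after the time change $d\tau/d\xi=\psi s^{T-1}$. By uniqueness, the gradient flow from (6) follows the curve.

### B.2 From a curve to a convex loss

We use the following extension theorem [19]. Suppose that values $\ell_x$ and vectors $G_x$ are given on a subset of Euclidean space, and that all pairs of its points satisfy

$$\ell_y-\ell_x-\langle G_x,y-x\rangle\ge\tfrac1{2L}\|G_y-G_x\|^2.$$

Then some convex function with $L$-Lipschitz gradient has these values and gradients. We call the left side the *gap* from $x$ to $y$.

**Lemma 8.** *Let $B\ge2$. Let $\beta$ be a $C^1$ curve on $[0,\tau_1]$, let $q$ satisfy $\langle q,\beta'\rangle=1$, and let $\beta_*$ be a point. Suppose that $\tau_1$, $\|q\|$, $\|\beta'\|$, $\|\beta-\beta_*\|$ and the Lipschitz constants of $q$ and $\beta'$ are at most $B$. Suppose also that*

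$$\langle q(\tau),\beta(\tilde\tau)-\beta(\tau)\rangle\ge\frac{\tilde\tau-\tau}B\quad(\tilde\tau>\tau),\qquad\langle q(\tau),\beta_*-\beta(\tau)\rangle\ge\frac1B.\tag{9}$$

*Put $\Gamma=3B^3$. Then there is an $\iota$-strongly convex, $(3/\iota)$-smooth function $\ell$, with $\log(1/\iota)=O(B^4)$, whose minimum is $\ell(\beta_*)=0$ and which satisfies*

$$\ell(\beta(\tau))=e^{-\Gamma\tau},\qquad\nabla\ell(\beta(\tau))=-\Gamma e^{-\Gamma\tau}q(\tau).$$

*Proof.* By (9), the curve is injective and avoids $\beta_*$. Prescribe the stated data on it, and value and gradient zero at $\beta_*$.

For any $\tau,\tilde\tau$, put $\upsilon=\tilde\tau-\tau$ and $x=\Gamma\upsilon$. The gap from $\beta(\tau)$ to $\beta(\tilde\tau)$ is $e^{-\Gamma\tau}$ times

$$e^{-x}-1+\Gamma\langle q(\tau),\beta(\tilde\tau)-\beta(\tau)\rangle.$$

If $x\ge2B$, this is at least $1\ge\upsilon^2/B^2$ by (9). If $x\le2B$, we use

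$$e^{-x}-1+x\ge\frac{x^2}{2+\max(x,0)}\ge\frac{x^2}{3B},\qquad\langle q(\tau),\beta(\tilde\tau)-\beta(\tau)\rangle\ge\upsilon-\frac{B^2\upsilon^2}2.$$

These give the lower bound $\Gamma B^2\upsilon^2/2\ge\upsilon^2$. The two gaps between $\beta(\tau)$ and $\beta_*$ are both at least $e^{-\Gamma\tau}$.

Two points of the curve differ by at most $B|\upsilon|$, and their gradients by at most $2\Gamma^2B|\upsilon|$. For pairs containing $\beta_*$, the same bounds hold with $|\upsilon|$ replaced by one. Hence every gap is at least $\iota(\|y-x\|^2+\|G_y-G_x\|^2)$, for some $\iota\le1$ of the stated size.

Subtract the values and gradients of $\frac\iota2\|\cdot-\beta_*\|^2$. The new data satisfy the extension theorem with $L=2/\iota$. Extend them and add the quadratic back. ∎

### B.3 A cycle with a net gain

Let $\mathcal S=\mathbb R^2\oplus\mathbb R^k$ and $\nu=1/11$. For $\chi\in[0,1]$ put

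$$\bar M(\chi)=\nu\operatorname{diag}\big(9,\,6,\,(10+\chi)I_k\big),\qquad 0\preceq\bar M(\chi)\preceq I.$$

**Lemma 9.** *For $0\le i\le3k+2$ there are points $b_i\in\mathcal S$ of norm at most $2$, numbers $\theta_i\in[0,1]$ and positive weights $w_i$ of sum $40$ with the following property. For some $\omega\asymp k^{-3}$ and every $\chi\in[0,1]$, the vectors $G_i=(\bar M(\chi)-\theta_iI)b_i$ satisfy*

$$\langle G_i,b_l-b_i\rangle\ge0\quad\text{for all }i,l,\tag{10}$$

$$\sum_iw_i\big(G_ib_i^\top+b_iG_i^\top\big)=\nu\omega\chi\operatorname{diag}(0,0,I_k).\tag{11}$$

*Proof.* Take $b_0=(\frac15,\frac15,0)$, $\theta_0=0$ and $w_0=25$, so that $G_0=\frac\nu5(9,6,0)$. For $i\ge1$ take $\theta_i=10\nu$ and

$$b_i=(\cos\alpha_i,\tfrac12\sin\alpha_i,\varrho_i),\qquad\text{so that}\qquad G_i=\nu(-\cos\alpha_i,-2\sin\alpha_i,\chi\varrho_i).$$

Let $\delta=1/(20k)$ and $\alpha_i=0.6+i\delta$ for $1\le i\le3k$. Split these indices into $k$ consecutive triples. In the $l$-th triple, let the $\varrho_i$ be $\sin(\delta/2)$ times the $l$-th basis vector, with signs $+,-,+$, and let the weights be $w,\ 2w\cos\delta,\ w$. Choose $w\asymp1/k$ so that $\sum_{i=1}^{3k}w_i\cos\alpha_i\sin\alpha_i=6$.

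Since $2/3<\tan\alpha_i<1$, these indices have $\sum w_i\cos^2\alpha_i<9$ and $\sum w_i\sin^2\alpha_i<6$. The last two points have $\varrho_i=0$ and angles $0$ and $\pi/2$. Choose their weights to raise these two sums to exactly $9$ and $6$.

We check (10). For distinct $i,l\ge1$,

$$\langle G_i,b_l-b_i\rangle\ge\nu\big(1-\cos\delta-2\sin^2(\delta/2)\big)=0.$$

The pairs involving $b_0$ satisfy

$$\langle G_i,b_0-b_i\rangle\ge\nu\big(1-\tfrac1{\sqrt5}-\sin^2\tfrac\delta2\big)>0,\qquad\langle G_0,b_l-b_0\rangle=\tfrac\nu5(9\cos\alpha_l+3\sin\alpha_l-3)\ge0.$$

In (11), the index $0$ contributes $\nu\left(\begin{smallmatrix}18&15\\15&12\end{smallmatrix}\right)$ to the upper left block, and the other indices together contribute its negative. The off-diagonal block vanishes triple by triple, because $\cos(\alpha-\delta)+\cos(\alpha+\delta)=2\cos\delta\cos\alpha$, and likewise for the sine. The last block is $\nu\omega\chi I_k$ with $\omega=2w\sin^2\delta$. ∎

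### B.4 The curve

The curve consists of $J$ *turns*, where $J$ is determined below. It lies in $\mathbb R^m=\mathcal S\oplus\operatorname{span}(e_0,\dots,e_J)$, with the $e_j$ orthonormal. Each turn has parameter length $\pi/2$. In turn $j$, with local parameter $\varphi\in[0,\pi/2]$, put

$$x=\cos\varphi\,e_{j-1}+\sin\varphi\,e_j.$$

Given continuous functions $a(\tau)>0$ and $b(\tau)\in\mathcal S$, define

$$\rho=a\,s^{T-1},\qquad y=k^{-8}b/\rho,\qquad\kappa=\sqrt{1-\|y\|^2},\qquad u=y+\kappa x,\qquad z=au.$$

With $r=\kappa\rho$, this means

$$\beta=k^{-8}b+rx.$$

The minimizer will be $\beta_*=k^{-8}b_0$.

We start from $a=1$, $b=0$ and $\chi=1$, and we group the turns into *cycles*. At the start of each cycle, record $Y=k^{-8}/\rho$ and $H=k^8Y^2$. The cycle has phases $i=0,\dots,3k+2$, and phase $i$ consists of the following turns.

- One *switching* turn, in which $aa'=-k^2Y^2$. While $\varphi\in[\frac12,1]$, the point $b$ moves along a segment to $b_i$, following a fixed smooth step function. It is constant during the rest of the turn.
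- Then $\lfloor8k^8w_i/\pi^2\rfloor$ *regular* turns, in which $b=b_i$ and
$$aa'=Y^2\big(\varphi\langle G_i,b_i\rangle-k^{-3}\big).$$

The vectors $G_i$ use the current value of $\chi$. At the end of the cycle we replace $\chi$ by $(1-\omega H)\chi$, and we stop once $\chi\le1/2$.

**Growth.** Suppose that a cycle starts with $a\ge1$. Then $Y,H\le k^{-8}$, and $a^2$ varies by $O(H)$ within the cycle. We use $\int_0^{\pi/2}\varphi\,d\varphi=\pi^2/8$ and take the trace of (11). The net change of $a^2$ over the cycle is

$$H\big(\nu\omega\chi k+O(k^{-3})\big)=(1+O(1/k))\,\nu k\cdot\omega H\chi.$$

The factor $\omega H\chi$ is the decrease of $\chi$. By induction, between cycles,

$$a^2=1+(1+O(1/k))\,\nu k(1-\chi).$$

Thus $1/2\le a^2\le k$ throughout, and $a^2\ge k/23$ at the end. It follows that $1/Y$, the number of cycles, $J$ and $m$ are all poly. Since each cycle lowers $\chi$ by at least $\omega H/2$,

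$$\sum_{\text{cycles}}H\le2/\omega=O(k^3).\tag{12}$$

Within a cycle, $y=Y(b+O(H))$, $\kappa=1+O(Y^2)$ and $u'=\kappa x'+O(\|y'\|)$. In regular turns, $y'$ and $a(ay)'$ are $O(Y^3)$. In switching turns they are $O(Y)$ and $O(kY)$ respectively.

**The initial projector.** Let $\bar N$ act on $\mathcal S$ as $\bar M(1)$. Let $\bar Ne_0=0$, and let $\bar Ne_j=\theta_ie_j$ when turn $j$ belongs to phase $i$. Regard $\mathbb R^m$ as the first half of $\mathbb R^{2m}$ and set

$$N_0=\begin{pmatrix}\bar N&(\bar N-\bar N^2)^{1/2}\\(\bar N-\bar N^2)^{1/2}&I-\bar N\end{pmatrix}.$$

This is a projector of rank $m$ with $N_0e_0=0$.

Until the end of turn $j$, the matrix $Q$ preserves $\mathcal S\oplus\operatorname{span}(e_0,\dots,e_j)$ and fixes its orthogonal complement. Writing a subscript $\mathcal S$ for projection onto $\mathcal S$, we get two consequences:

- At the start of turn $j$, we have $(Ne_j)_{\mathcal S}=0$ and $\langle Ne_j,e_j\rangle=\theta_i$.
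- During turn $j$, the force $p$ is orthogonal to every $e_l$ with $l>j$.

### B.5 The force points toward all later positions

**The component in $\mathcal S$.** Let $M$ be the compression of $N$ to $\mathcal S$. In a turn of phase $i$, put $v=(Nx')_{\mathcal S}$ and $\vartheta=\langle Nx',x'\rangle$. At the start of the turn, $v=0$ and $\vartheta=\theta_i$. From (8), $x'\perp u$, $x''=-x$ and $\kappa Nx=-Ny$, we get

$$v'=My/\kappa-\langle Nu',x'\rangle y,\qquad\vartheta'=2\langle y,v\rangle/\kappa,\qquad M'=-(Nu')_{\mathcal S}\,y^\top-y\,(Nu')_{\mathcal S}^\top.$$

In every turn, therefore, $v=O(Y)$, $\vartheta=\theta_i+O(Y^2)$, $(Nu')_{\mathcal S}=O(Y)$ and $M'=O(Y^2)$.

A cycle has $O(k^8)$ turns, so $M$ stays within $O(H)$ of its value $M_\circ$ at the start of the cycle. In a regular turn, $\langle Nu',x'\rangle=\theta_i+O(Y^2)$, and integrating $v'$ gives

$$(Nu')_{\mathcal S}=Y\big(\varphi(M_\circ-\theta_iI)b_i+O(H)\big).$$

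Now integrate $M'$ over the cycle. Switching turns and rounding contribute $O(kY^2)=O(Hk^{-7})$. So the value of $M$ at the end of the cycle is

$$M_\circ-H\sum_iw_i\big[(M_\circ-\theta_iI)b_ib_i^\top+b_ib_i^\top(M_\circ-\theta_iI)\big]+O(Hk^{-7}).$$

By (11), $\bar M(\chi)$ obeys the same recursion without the error term. Put $\Sigma=\sum_iw_ib_ib_i^\top$. The difference $E=M_\circ-\bar M(\chi)$ has norm at most one and is updated to

$$(I-H\Sigma)E(I-H\Sigma)+O(Hk^{-7}).$$

It starts at zero and $\|I-H\Sigma\|\le1$, so (12) gives $E=O(k^{-4})$ in all cycles. Since $ap_{\mathcal S}=a(ay)'+(Nu')_{\mathcal S}$, we obtain

$$ap_{\mathcal S}=\begin{cases}Y(\varphi G_i+O(k^{-4}))&\text{in regular turns,}\\O(kY)&\text{in switching turns.}\end{cases}\tag{13}$$

**The components along $x$ and $x'$.** Put $\lambda=-\langle p,x\rangle$. The identity $\langle p,z\rangle=aa'$ reads $a\kappa\lambda=\langle ap_{\mathcal S},y\rangle-aa'$. Hence

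$$a\kappa\lambda=\begin{cases}Y^2(k^{-3}+O(k^{-4}))&\text{in regular turns,}\\Y^2(k^2+O(k))&\text{in switching turns.}\end{cases}\tag{14}$$

In particular, $\lambda\ge1/\text{poly}$ and $\lambda=o(1)$. Since $\vartheta\ge0$, we also have

$$\langle p,x'\rangle=a\kappa+\langle Nu',x'\rangle/a\ge1/2.$$

**The radius.** We always have $|r'/r|=O(k^2Y^2)$. For $\varphi\le1/2$ the point $b$ is constant, so $r'/r$ equals $aa'$ times a factor in $[1/k,3T]$. In every turn it follows that

$$r'/r\le-k^{-4}Y^2+O(k^2Y^2\varphi).$$

Let $h\ge1/\text{poly}$ be the least value of $k^{-4}Y^2$ over all cycles, and let $r_\circ$ be the radius at the start of the turn. As $\cos\varphi\le e^{-\varphi^2/2}$,

$$r\cos\varphi\le r_\circ\exp(-h\varphi-\varphi^2/3).\tag{15}$$

**Lemma 10.** *The inequalities (9) hold with $p$ in place of $q$ and with $B$ poly. At a junction of two turns they hold for both one-sided values of $p$.*

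*Proof.* Fix a point of turn $j$, endpoints included, and mark the quantities at a later point by tildes. The point $\beta_*$ corresponds to $\tilde b=b_0$ and $\tilde r=0$. We have

$$\mathcal I:=\langle p,\tilde\beta-\beta\rangle=\mathcal E+\lambda r+\tilde r\langle p,\tilde x\rangle,\qquad\mathcal E=k^{-8}\langle p_{\mathcal S},\tilde b-b\rangle.$$

We claim that $\mathcal E\ge-O(\lambda r/k)$. In a switching turn this follows from (13), (14) and $k^{-8}=\rho Y(1+O(H))$. In a regular turn we also use (10), which applies because $\tilde b$ lies in the convex hull of the $b_l$. There are three cases.

*The later point is $\beta_*$, or lies in turn $j+2$ or beyond.* The last term of $\mathcal I$ vanishes, so $\mathcal I\ge\lambda r/2$.

*The later point lies in turn $j$.* Put $\upsilon=\tilde\varphi-\varphi$, so that $\tilde x=\cos\upsilon\,x+\sin\upsilon\,x'$. Both $\mathcal E$ and $r-\tilde r$ are $o(r\upsilon)$. Hence

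$$\mathcal I\ge\tfrac12\tilde r\sin\upsilon-o(r\upsilon)\ge r\upsilon/4.$$

*The later point lies in turn $j+1$.* Let $r_\circ$ be the radius at the junction. Since $e_j=\sin\varphi\,x+\cos\varphi\,x'$ and $p\perp e_{j+1}$,

$$\mathcal I\ge\tfrac12\tilde r\cos\varphi\cos\tilde\varphi+\lambda(r_\circ-\tilde r\cos\tilde\varphi)+\lambda(r-r_\circ)+\mathcal E.$$

The third term is $o(\lambda r\cos\varphi)$. If $\tilde\varphi\ge1/2$, then by (15) the second term is at least $\lambda r_\circ(1-e^{-1/12})$, so $\mathcal I\ge\lambda r/20$. If $\tilde\varphi<1/2$, then $\mathcal E=0$ unless $\varphi<1$, so $\mathcal E\ge-o(r\cos\varphi)$. The first term then absorbs the last two, and (15) gives

$$\mathcal I\ge\tfrac14r\cos\varphi+\tfrac12\lambda rh\tilde\varphi.$$

The quantities $\lambda,r,h$ are at least $1/\text{poly}$ and the total parameter length is poly. These bounds therefore imply (9). ∎

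### B.6 Rounding the corners

Within turns, $z$, $\beta$, their first two derivatives, $p$ and $p'$ are bounded by poly. Moreover,

$$p=(I+N/a^2)z',\qquad\beta'=s^{T-3}\big(s^2I+(T-1)zz^\top\big)z'.\tag{16}$$

The two matrices in (16) are symmetric and poly-Lipschitz in $\tau$. They commute because $Nz=0$. At a junction, therefore,

$$\langle p(\tau+),\beta'(\tau-)\rangle=\langle p(\tau-),\beta'(\tau+)\rangle.$$

Letting $\tilde\tau\downarrow\tau$ in Lemma 10 and using continuity within turns, we see that all four one-sided products $\langle p,\beta'\rangle$ are at least $1/B$. Consequently,

$$\langle p(\tau),\beta'(\tilde\tau)\rangle\ge1/B-\text{poly}\cdot|\tau-\tilde\tau|\qquad(|\tau-\tilde\tau|\le1).\tag{17}$$

For small $\zeta>0$, shorten the parameter interval by $\zeta$. Define $\hat z$ by $\hat z(0)=e_0$, with $\hat z'(\tau)$ equal to the average of $z'$ over $[\tau,\tau+\zeta]$. Hats denote the quantities attached to this curve. Until $\zeta$ is fixed, the poly factors do not depend on it.

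Both $\sup\|\hat z-z\|$ and $\int\|\hat z'-z'\|$ are at most $\text{poly}\cdot\zeta$. With $\Omega=(z'z^\top-zz'^\top)/a^2$ we have $(Q^\top\hat Q)'=Q^\top(\hat\Omega-\Omega)\hat Q$, so $\|\hat N-N\|\le\text{poly}\cdot\zeta$ as well. By (16), $\hat p$ and $\hat\beta'$ are within $\text{poly}\cdot\zeta$ of the corresponding averages of $p$ and $\beta'$.

Now fix $\zeta=1/\text{poly}$ small enough. For $0<\tilde\tau-\tau\le\sqrt\zeta$, averaging and integrating (17) gives

$$\langle\hat p(\tau),\hat\beta(\tilde\tau)-\hat\beta(\tau)\rangle\ge(\tilde\tau-\tau)/(2B).$$

For $\tilde\tau-\tau\ge\sqrt\zeta$, averaging Lemma 10 gives the lower bound $(\tilde\tau-\tau)/B-\text{poly}\cdot\zeta$, and hence the same inequality. Likewise $\langle\hat p,\beta_*-\hat\beta\rangle\ge1/(2B)$.

Finally, $\hat p$ and $\hat\beta'$ are poly-Lipschitz. So $\hat\beta$ and $q=\hat p/\langle\hat p,\hat\beta'\rangle$ satisfy Lemma 8 with a poly constant. From now on we drop the hats.

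Let $\ell$ be the loss given by Lemma 8. It has $\ell(\beta_0)=1$. By B.1, the gradient flow from (6) traverses the curve in a time $\xi_1\le e^{\text{poly}}$, and

$$\|\beta(\xi_1)\|\ge(k/24)^{T/2},\qquad\int_0^{\xi_1}\|g\|\,d\xi=\int\|p\|s^{1-T}d\tau\le\text{poly}.\tag{18}$$

Since $a^2$ grows by more than one over a poly length, $\langle p,z\rangle=aa'\ge1/\text{poly}$ at some point. At that point, convexity gives $\ell(0)-\ell(\beta)\ge\langle g,\beta\rangle\ge e^{-\text{poly}}$. The loss decreases along the flow, so

$$\ell(\beta(\xi_1))\le\ell(0)-e^{-\text{poly}}.\tag{19}$$

### B.7 From gradient flow to gradient descent

Let $t\ge\exp(k^{C_2T})$ and $\eta=\xi_1/t$. If the absolute constant $C_2$ is large enough, then $2m\le\log t$, and $\eta$ is below each of the finitely many thresholds $e^{-\text{poly}}$ used next.

**Stability.** Strong convexity and Lemma 7 give a number $R_1\le e^{\text{poly}}$ such that $\ell(\beta)\le1$ and $\max_i\|D_i\|\le3$ imply $\max_i\|W^{(i)}\|\le R_1$. On the convex set $\{\max_i\|W^{(i)}\|\le R_1+1\}$, the gradient of $\mathcal L$ is bounded and Lipschitz, with a common constant $1\le L\le e^{\text{poly}}$.

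Take $\eta\le1/L$. A step from a point whose layer norms are at most $R_1$ stays in this set and satisfies (2). By (4), the new point again has $\ell\le1$ and $\|D_i\|\le1+2\eta\le3$. By induction, the whole run is stable and its layer norms are at most $R_1$.

**Tracking.** Let $W(\xi)$ be the flow, and let $\tilde W(\xi)$ interpolate the iterates linearly, with $\tilde W(j\eta)=W_j$. Put $\delta=\|\tilde W-W\|_F$, and suppose that $\xi\le\xi_1$ and $\delta\le1$.

The differential of $\beta$ at either point, applied to $\tilde W-W$, equals $\tilde\beta-\beta$ up to an error $\text{poly}\cdot\delta^2$. By monotonicity of $\nabla\ell$,

$$\langle\nabla\mathcal L(\tilde W)-\nabla\mathcal L(W),\tilde W-W\rangle\ge-\text{poly}\cdot(\|g\|+\|\tilde g\|)\,\delta^2.$$

We have $\|\tilde g\|\le\|g\|+e^{\text{poly}}\delta$, and the velocity of $\tilde W$ is within $\eta L^2$ of $-\nabla\mathcal L(\tilde W)$. So for some $1\le L_1\le e^{\text{poly}}$, almost everywhere,

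$$\frac{d\delta}{d\xi}\le\big(\text{poly}\cdot\|g\|+L_1\delta\big)\delta+\eta L^2.$$

As long as $\delta\le1/(L_1(1+\xi_1))$, Grönwall's inequality and (18) give $\delta\le\eta\,e^{\text{poly}}$. For our $\eta$ this is below the threshold, so the estimate holds up to time $\xi_1$. By (18) and (19),

$$\|\beta_t\|\ge(k/25)^{T/2},\qquad\ell(\beta_t)<\ell(0).$$

**Convergence.** The second inequality keeps $\beta_j$ bounded away from zero for $j\ge t$. We have

$$\|F\|_F\ge\|g\|\|h_1\|\ge\|g\|\|\beta\|/R_1,\qquad\|g\|^2\ge2\iota\,\ell(\beta).$$

By (2), the loss tends to zero geometrically. The step lengths are at most $\sqrt{2\eta\,\ell(\beta_j)}$, so they are summable. The weights therefore converge to some $W_*$ with product $\beta_*$. Since $\|\beta_*\|\le1$, Lemma 7 bounds all final layer norms by a constant $C_T$, which we take to be at least $\sqrt2$.

**Rescaling.** Put $\varsigma=\sigma/C_T$. Multiply the initial weights by $\varsigma$ and replace $\ell$ by $\varsigma^2\ell(\cdot/\varsigma^T)$. This multiplies every iterate by $\varsigma$ and leaves $\eta$ and $L$ unchanged, which proves statements 1 and 2.

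Given $t\ge t_0(T)$, choose $k=\lfloor(\log t)^{1/(C_2T)}\rfloor$. Then

$$\|\beta_t\|\ge\varsigma^T(k/25)^{T/2}\ge\sigma^T(\log t)^{1/(3C_2)},$$

which is statement 3 by (3). ∎

## C Proof of Corollary 4

After rescaling and rotating the hidden space, we may assume that $W_0^{(2)}$ is the first basis vector. Take the run of Appendix B for $T=2$, before its final rescaling, with hidden width $m'\le m/2$ and $k\ge m^{\Omega(1)}$. Pad it with zero hidden units, which remain zero during training. Its initial first layer $\bar W\in\mathbb R^{2m'\times m}$ has norm $\sqrt2$.

Put $U_1=(\bar W\,(W_0^{(1)})^+)^\top$. By hypothesis $\|U_1\|\le1$. Since $d-m\ge2m'$, there is a matrix $U_2$ with $2m'$ orthonormal columns in $\ker W_0^{(1)\top}$. Then

$$U=U_1+U_2(I-U_1^\top U_1)^{1/2}$$

satisfies $U^\top U=I$ and $U^\top W_0^{(1)}=\bar W$.

Train with the loss $\ell(U^\top\beta)$. The pair $(U^\top W^{(1)},W^{(2)})$ performs exactly the padded run, with the same losses and gradient norms, while $(I-UU^\top)W^{(1)}$ stays constant. The first assertion follows, because $\|\beta_t\|\ge\|U^\top\beta_t\|\ge k/25$.

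For the second assertion, normalize the variance to one. The singular values of a $d\times m$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt d$ with probability at least $1-2e^{-x^2/2}$ [21]. So with probability $1-e^{-\Omega(m)}$, the singular values of $W_0^{(1)}$ lie in $[1.9\sqrt m,4.1\sqrt m]$ and $\|W_0^{(2)}\|$ lies in $[0.9\sqrt m,1.1\sqrt m]$. These ranges give both inequalities. ∎

## D Proof of Corollary 5

Fix a large $k$ and the loss $\ell$ of B.6. Let $c_j-\langle x_j,\beta\rangle$ be the tangent affine functions of $\ell$ at a dense sequence of points. For each integer $l\ge1$, choose rational numbers $w_{jl}\in[e^{lc_j},2e^{lc_j}]$ and put

$$\ell_l(\beta)=\frac1l\log\sum_{j\le l}w_{jl}\,e^{-l\langle x_j,\beta\rangle}.$$

This convex function is within $\log(2l)/l$ of the maximum of the first $l$ tangents. Hence $\ell_l\to\ell$ pointwise. For differentiable convex functions, pointwise convergence implies locally uniform convergence of the gradients [22, Theorem 25.7]. The gradient flows from (6) therefore converge on $[0,\xi_1]$.

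For large $l$, the flow of $\ell_l$ thus reaches a point with $\|\beta\|>(k/25)^{T/2}$ and $\ell_l(\beta)<\ell_l(0)$. Also $\ell_l>\ell_l(\beta_*)$ on the unit sphere, so $\ell_l$ has compact sublevel sets and its minimizers lie in the unit ball.

Clear the denominators in $e^{l\ell_l}$. The result is an unweighted sum of terms $e^{-\langle lx_j,\beta\rangle}$, with repetitions. For each term, create an isolated edge whose two endpoints have feature $lx_j$ and label $+1$. Negating both the feature and the label on any edge leaves the loss unchanged, so both classes can be present.

On this graph $\widehat AX=X$, and the exponential loss is a positive multiple of $e^{l\ell_l}$. Its gradient flow has the same orbits as that of $\ell_l$. Compactness of the sublevel sets forces the features to span, so this loss is strongly convex in $\beta$ on bounded sets.

For small $\eta$, gradient descent approximates the flow on any fixed time interval. The stability and convergence arguments of B.7 apply with the initial sublevel set in place of $\{\ell\le1\}$, and they give final layer norms at most $C_T$. Finally, with $\varsigma=\sigma/C_T$, multiply the weights by $\varsigma$, the features by $\varsigma^{-T}$ and $\eta$ by $\varsigma^2$. It suffices to have chosen $k$ with $\varsigma^T(k/25)^{T/2}\ge\gamma$. ∎

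## E Proof of Corollary 6

Normalized adjacency matrices have norm at most one. By telescoping, if two of them differ by at most $\epsilon$, then their $T$-th powers differ by at most $T\epsilon$. The output therefore moves by at most $T\epsilon\|X\|\|\beta_t\|\le T\|X\|\gamma$.

For the converse, rotate the input space so that $\beta_t$ is a positive multiple of the first basis vector. Take $d+1$ disjoint edges. For $l\le d$, both endpoints of edge $l$ carry the $l$-th basis vector, and those of the last edge carry zero. Then $\widehat AX=X$ has rank $d$, so this graph realizes the run.

Join an endpoint $u$ of the last edge to an endpoint of the first. This creates a path on four nodes whose normalized edge weights are at least $1/2$. Some walk of length $T$ from $u$ ends on the first edge, and $X\beta_t$ has non-negative entries. The output at $u$ therefore rises from zero to at least $2^{-T}\|\beta_t\|$.

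At initialization and at convergence, any structural attack moves the output by at most $2\|X\beta\|\le2\sqrt2\,\sigma^T$. ∎
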